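# Soft Reanalyze: Planning in Stochastic Environments at the Deterministic Search Rate by Repeated Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching a deterministic environment with $A$ actions and horizon $H$ takes about $A^H$ model calls. For arbitrary random transitions, the known guarantees carry a further factor that is at least exponential in $H$. We show that this factor is unnecessary. The starting point is the backward-view reanalyze of ReZero, which scores an action through one successor that has already been searched. A softened form of this backward pass, repeated, estimates the optimal value of any Markov decision process to accuracy $\varepsilon$ with $A^{H(1+o(1))}$ simulator calls whenever $\ln(1/\varepsilon)=o(H)$. Nothing is assumed about the state space or the transition kernel. The rate is optimal, and the condition on $\varepsilon$ is necessary. With discount $\gamma$, the optimal exponent of $1/\varepsilon$ is $(1+o(1))\ln A/\ln(1/\gamma)$ as $\gamma\to1$, as it is for deterministic systems. The guarantee extends to search guided by a prior policy. For fixed $A$ and $\varepsilon$, the method uses $O(H/\log H)$ nested reanalyze rounds, and this order is optimal too.

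## 1 Introduction

Model-based reinforcement learning saves environment interactions by spending computation inside a model. In AlphaZero [1] and MuZero [2], that computation is a tree search. Reanalyze [3] repeats the search on stored states to refresh their training targets, so the cost of search largely determines the cost of training.

ReZero, due to Xuan et al. [4], lowers this cost by processing a stored trajectory from its end. When a state is searched, its stored successor already has a root value. That single number scores the stored action, and the subtree below it is skipped. The analysis in [4] treats one node as a bandit and assumes that the reused number concentrates around the true action value.

With random transitions, one successor is not enough to justify that assumption. Suppose two actions each lead to a fair coin toss paying 0 or 1. The optimal value is $1/2$, but the better of two sampled outcomes has mean $3/4$. The backward pass has mistaken luck for a good choice, and this can happen at every level of a tree.

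The usual remedy is to draw several successors per action. Sparse sampling [5] does so at cost $(AH/\varepsilon)^{O(H)}$, and later methods reduce the amount of resampling. However, even a constant overhead per level raises the effective branching factor above $A$. The known lower bound of order $A^H$ already holds without chance. This leaves a basic question: **does chance increase the exponential rate at which planning becomes harder?**

In this paper we prove that it does not. Our planner, Soft Reanalyze, is built from backward passes that use one successor per action. Each round lowers an upper bound on the optimal value. The key fact is that a soft pass lowers the worst error by a logarithmic factor more than its temperature. Hence $o(H)$ rounds suffice, and their combined overhead is subexponential. Our contributions are the following:

- We give a planner that uses $A^{H(1+o(1))}$ simulator calls on every environment. For fixed $\varepsilon$, the $o(1)$ term is $O(\log\log H/\log H)$. A version with a prior policy replaces $A^H$ by the inverse prior probability of the action sequences considered.
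- We determine the optimal growth rate of finite-horizon planning, and the leading term of the optimal discounted exponent as $\gamma\to1$.
- We show that the number of nested rounds is optimal up to a constant factor.

## 2 Related Work

### 2.1 Planning with a Simulator

Kearns, Mansour and Ng [5] showed that the cost of planning at one state can be independent of the number of states. They also gave a lower bound from a deterministic tree. For discounted deterministic systems, the worst-case exponent of $1/\varepsilon$ is $\ln A/\ln(1/\gamma)$ [6]. Bubeck and Munos [7] attain it, up to logarithms, in stochastic environments when $\gamma\sqrt A>1$, but they compete only with open-loop action sequences. Optimistic closed-loop planning has a worst-case exponent that grows with the number of successor states [8]. TrailBlazer [9] allows infinitely many successors and has instance-dependent guarantees.

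Beck et al. [10] obtain a cost polynomial in $1/\varepsilon$ for discounted Bellman equations by a multilevel method. Related estimators for nested expectations have constants that grow exponentially with the depth [11, 12]. Two recent preprints also study the cost of planning at one state [13, 14]. To our knowledge, no earlier bound for closed-loop planning with arbitrary kernels has growth rate $A$ per level.

For deterministic problems with a prior policy, Levin tree search finds a solution at a cost of at most its depth divided by its prior probability [15]. Theorem 1 is a stochastic counterpart. AlphaZero's own selection rule can take doubly exponential time even without chance [16].

### 2.2 Correcting Hindsight

Solving a sampled future as if it were known gives an optimistic value. Information relaxation corrects it with martingale penalties [17, 18]. Chen and Glasserman [19] iterate this correction for optimal stopping. Chen, Ma, Liu and Yu [20] do so for general control problems and prove exact convergence after $H+1$ iterations. Theirs is the closest earlier construction to ours. Goldberg and Chen [21] use another dual expansion to solve optimal stopping in polynomial time at fixed accuracy.

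Soft maxima are established tools in control and planning [22, 23], and the charges defined below are negated potential-shaped rewards [24]. What we add is the logarithmic gain per round, together with a sampled iteration whose overhead is small enough to keep that gain.

## 3 Preliminaries

### 3.1 The Planning Problem

An environment has $A\ge2$ actions, horizon $H$, and total reward in $[0,1]$. Its state space is arbitrary, and all kernels and functions are measurable. A *node* is a history starting at the root $s_0$. Given a node generated earlier and an action, the simulator returns an independent successor together with the reward. We write $\mathsf T_af(s)$ for the mean of $f$ at the successor of $(s,a)$.

As in MuZero, a prior policy $P(a\mid s)$ may be available. Fix $N\ge1$, and let $b(s)$ be $N$ times the product of the priors of the actions leading to $s$. An action is *admissible* at $s$ if $b(s)P(a\mid s)\ge1$. We only consider nodes reached by admissible actions, and all sums and maxima over $a$ range over such actions. Let $p_{\min}$ be a known lower bound on their priors. One can always take $p_{\min}=1/N$.

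A node of depth $H$ is a leaf whose payoff $g(s)$ is its total reward. An earlier node with no admissible action is a leaf with payoff $0$. Define

$$
V^*(s)=g(s)\ \text{ at leaves},\qquad V^*(s)=\max_a\mathsf T_aV^*(s)\ \text{ elsewhere}.
$$

Thus $V^*(s_0)$ is the best expected return of a closed-loop policy, when episodes whose actions have prior probability below $1/N$ earn nothing. **For the uniform prior and $N=A^H$, every action is admissible and $V^*$ is the ordinary optimal value.**

### 3.2 Charge-view Tree Search

For a bounded function $V$, the *charge* of action $a$ at an internal node is

$$
c_a(s)=V(s)-\mathsf T_aV(s).
$$

If all charges are nonnegative and $V\ge g$ at the leaves, backward induction gives $V\ge V^*$. The error $U=V-V^*$ satisfies

$$
U(s)=\min_a\{c_a(s)+\mathsf T_aU(s)\}. \tag{1}
$$

So the error of an upper bound is the value of a minimum-cost planning problem. A backward pass will estimate part of this error and subtract it.

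## 4 Method

Section 4.1 defines the backward pass, Section 4.2 states its guarantee, and Section 4.3 describes the resulting planner.

### 4.1 Soft Backward-view Reanalyze

The method has one free parameter, $\Lambda\ge\max\{16,\ 1+2\ln(1/p_{\min})\}$. For an accuracy $\varepsilon\in(0,1/2]$, put

$$
J=\ln\Lambda,\qquad D=\ln N+\frac H2,\qquad \rho=1-\frac{\ln(\Lambda/2)}{2\Lambda},
$$

$$
n=\lceil2(1+J)^2\rceil,\qquad m=\left\lceil\frac{4D+2\Lambda\ln(1/\varepsilon)}{\ln(\Lambda/2)}\right\rceil .
$$

There are $m$ rounds, and each averages $n$ independent passes. At a node $s$, define

$$
\theta_a=\ln\frac1{P(a\mid s)}+\frac12,\qquad \kappa_a=1-\frac{\theta_a}{\Lambda}\in[1/2,1).
$$

The *temperature* falls with depth and from round to round:

$$
\mu_j(s_0)=\frac{e^{2D/\Lambda}\rho^{\,j}}{2\Lambda},\qquad
\mu_j(s')=\kappa_a\,\mu_j(s)\quad\text{for every successor }s'\text{ of }(s,a). \tag{2}
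$$

We write $\eta_j=2\Lambda\mu_j$. This will bound the error after $j$ rounds, starting from the trivial upper bound $V_0=\eta_0$.

A pass at $s$ draws estimates $\hat c_a$ of the current charges. It then draws one successor for each action and processes those successors first. Each returns one number $X_a$. With $\mu=\mu_j(s)$, the pass computes a soft version of (1) and caps it:

$$
Z=-\mu\ln\sum_a e^{-(\hat c_a+X_a)/\mu},\qquad X=\min\{J\mu,\ Z\}. \tag{3}
$$

The value at $s$ drops by $X$, and the charges become $\hat c_a+X_a-X$. Algorithm 1 gives the full recursion. Every call uses fresh randomness.

**Algorithm 1: Python-like code for Soft Reanalyze**

```python
# Estimate the value and the charges after j rounds.
# actions(s) lists the admissible actions; it is empty at a leaf.
def evaluate(s, j):
    if j == 0:
        u = mu(s, 0)
        return 2*Lam*u, {a: 2*theta(s, a)*u for a in actions(s)}
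    runs = [backward_pass(s, j-1) for _ in range(n)]
    return (mean(r.value for r in runs),
            {a: mean(r.charge[a] for r in runs) for a in actions(s)})

def backward_pass(s, j):
    v, c = evaluate(s, j)
    # one successor per action, searched before its parent
    x = {a: backward_pass(simulate(s, a), j).drop for a in actions(s)}
    u = mu(s, j)
    if is_leaf(s):
        z = v - g(s)
    else:
        z = -u*log(sum(exp(-(c[a] + x[a])/u) for a in actions(s)))
    drop = min(J*u, z)
    return Result(drop=drop, value=v - drop,
                  charge={a: c[a] + x[a] - drop for a in actions(s)})

def plan(s0):
    return evaluate(s0, m)[0] - eps/2
```

### 4.2 Theoretical Analysis

Write $\delta(x)=\ln\ln x/\ln x$. This function decreases to $0$ on $[16,\infty)$.

**Theorem 1.** *For every environment and prior, Algorithm 1 returns a number within $\varepsilon$ of $V^*(s_0)$ with probability at least $1-2e^{-\Lambda^2/2}$. The number of simulator calls is always at most*

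$$
N\exp\!\Big(32\,\delta(\Lambda)\Big[\ln N+\frac H2+\Lambda\ln\frac1\varepsilon\Big]\Big). \tag{4}
$$

For fixed $\varepsilon$, the choice $\Lambda=16+H+2\ln N$ is valid for every prior. It gives cost $N\,e^{o(H+\ln N)}$.

The proof, in Appendix A, rests on two facts. First, where the error is close to its bound $\eta_j$, a soft pass puts weight only $O(1/\Lambda)$, on average, on continuations that look cheap. The logarithm in (3) turns this into a drop of about $\mu\ln\Lambda$. The number of rounds is therefore divided by $\ln\Lambda$.

Second, the argument tolerates noise of size $\mu$ in every charge, because the sampled weights $e^{-\hat c_a/\mu}$ always sum to at most one. A pass changes a charge by at most $\mu\ln\Lambda$, so $O(\ln^2\Lambda)$ repetitions keep the noise at that size. Each round then adds only $O(\ln\ln\Lambda)$ to the logarithm of the cost.

### 4.3 The Planning Framework

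For unrestricted planning, use the uniform prior and set

$$
N=A^H,\qquad L=\frac{H}{\ln(1/\varepsilon)},\qquad \Lambda=2L\ln A. \tag{5}
$$

To choose an action, run the planner once for each forced first action and take the best estimate. The recursion is depth-first. It stores $O(A(H+m))$ numbers and one path of states, and performs $O(A)$ arithmetic operations per pass.

## 5 Efficiency

This section illustrates the source of the saving and then compares the planner with lower bounds.

### 5.1 Toy Case

Consider a single decision in which each of $A$ actions pays $1$ with a small probability $p$, and $0$ otherwise. The optimal value is $p$. An ordinary backward pass returns the best sampled payoff, whose mean is $1-(1-p)^A$. When $Ap$ is large, it makes almost no progress from the upper bound $1$.

Now let $V=1$ at the leaves and $V=1+\mu\ln A$ at the root, and ignore the cap. The soft pass has $\mathbb E e^{-Z/\mu}\le p+e^{-1/\mu}$. For small $\mu$, Jensen's inequality gives an expected drop of at least about $\mu\ln(1/p)$. The hard pass records that some action was lucky, while the soft pass also records how rare that luck was.

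### 5.2 Time Efficiency

Let $\mathcal C(A,H,\varepsilon)$ be the least worst-case number of simulator calls with which a planner can estimate the ordinary optimal value within $\varepsilon$, with probability at least $2/3$, in every environment.

**Theorem 2.** *Let $\varepsilon\le1/12$ and $L=H/\ln(1/\varepsilon)$. Then*

$$
\mathcal C(A,H,\varepsilon)\ge\frac{A^H}{108\,\varepsilon^2},
\qquad\text{and, if }L\ge16,\qquad
\mathcal C(A,H,\varepsilon)\le A^{H(1+120\,\delta(L))}.
$$

*Consequently, for fixed $A$ and any sequence $\varepsilon_H\le1/12$,*

$$
\lim_{H\to\infty}\mathcal C(A,H,\varepsilon_H)^{1/H}=A
\quad\Longleftrightarrow\quad
\ln(1/\varepsilon_H)=o(H).
$$

*Under this condition, an $\varepsilon_H$-optimal policy can also be executed with $A^{H(1+o(1))}$ simulator calls per episode.*

For discounted problems, let rewards lie in $[0,1]$ and normalize the return as $(1-\gamma)\sum_{t\ge0}\gamma^tr_t$. Define $\mathcal C_\gamma(A,\varepsilon)$ in the same way, and let

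$$
\chi(A,\gamma)=\limsup_{\varepsilon\to0}\frac{\ln\mathcal C_\gamma(A,\varepsilon)}{\ln(1/\varepsilon)}.
$$

**Theorem 3.** *If $L_\gamma=1/\ln(1/\gamma)\ge16$, then*

$$
\frac{\ln A}{\ln(1/\gamma)}\ \le\ \chi(A,\gamma)\ \le\ \big(1+120\,\delta(L_\gamma)\big)\frac{\ln A}{\ln(1/\gamma)}.
$$

The lower bound uses only deterministic environments. The ratio of the stochastic exponent to the deterministic one therefore tends to $1$ as $\gamma\to1$, uniformly in $A$.

### 5.3 Effect of the Number of Reanalyze Rounds

To compare with other estimators, we need a definition of nesting depth that does not refer to Algorithm 1. Define the *rank-$j$ view* of a node as follows.

- The rank-$(-1)$ view is empty.
- For $j\ge0$, the view of a leaf is its payoff.
- For $j\ge0$, the view of an internal node contains, for each action, the rank-$j$ view of one successor and the rank-$(j-1)$ views of infinitely many further successors. All are drawn independently.

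An estimator has *rank $j$* if it is a randomized function of the rank-$j$ view of the root. It sees actions and payoffs and treats states as opaque. A single backward pass has rank $0$. Each further rank allows unlimited resampling, at every node, by computations of lower rank.

**Theorem 4.** *Let $\varepsilon\le1/4$ and $L=H/\ln(1/\varepsilon)\ge40$. With the parameters (5), Algorithm 1 has rank $m\le23H\ln A/\ln L$. Every estimator that is $\varepsilon$-accurate with probability $2/3$ in all environments has rank at least*

$$
\left\lfloor\frac{H-1}{\lceil2\ln L/\ln A\rceil}\right\rfloor .
$$

*For $A\le L$, the optimal rank is therefore $\Theta(H\ln A/\ln L)$.*

## 6 Conclusion and Limitation

Random transitions do not raise the exponential growth rate of single-agent planning. Repeated soft backward passes attain the deterministic rate, and they use the optimal order of nested rounds.

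The result is asymptotic. The function $\delta$ decays very slowly, the constants are not optimized, and we claim no speedup at practical horizons. Algorithm 1 draws fresh successors from a simulator and does not use AlphaZero's selection rule, so the theorems do not cover ReZero's implementation on a fixed buffer. It remains open whether the subexponential overhead can be made polynomial in $H$ and $1/\varepsilon$, and whether the upper bound extends to two-player games with chance.

## Appendix A: Proof Materials

A random variable $W$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use three standard facts.

- A variable confined to an interval of length $2\sigma$ is $\sigma$-sub-Gaussian, by Hoeffding's lemma.
- Parameters add under sums, even of dependent variables, by Hölder's inequality.
- Averaging $n$ independent copies divides the parameter by $\sqrt n$.

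Let $\hat V_j(s)$ and $\hat c_{j,a}(s)$ be the outputs of `evaluate(s, j)`, and let $X_j(s)$ be the drop returned by `backward_pass(s, j)`. Put $V_j(s)=\mathbb E\hat V_j(s)$ and $x_j(s)=\mathbb EX_j(s)$. By construction,

$$
V_{j+1}=V_j-x_j. \tag{6}
$$

**Lemma A.** *For every round $j$ and node $s$:*

1. *If $s$ is internal, then $\sum_ae^{-\hat c_{j,a}(s)/\mu_j(s)}\le1$ always. If $s$ is a leaf, then $\hat V_j(s)$ is deterministic and at least $g(s)$.*
2. *$0\le X_j(s)\le J\mu_j(s)$.*
3. *$\mathbb E\hat c_{j,a}(s)=V_j(s)-\mathsf T_aV_j(s)$.*
4. *$\hat V_j(s)$ and every $\hat c_{j,a}(s)$ are $\mu_j(s)$-sub-Gaussian.*

*In particular, $V_j\ge V^*$.*

*Proof.* Within one round, statement 1 implies statement 2 by induction from the leaves. Indeed, $Z\ge0$ at a leaf. At an internal node, $X_a\ge0$ makes the sum in (3) at most one, so again $Z\ge0$. We prove the other statements by induction on $j$.

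Let $j=0$. Along any admissible path, the numbers $\theta_a$ sum to at most $D$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, (2) gives $\eta_0(s)\ge1$ at every node. This proves statement 1 at leaves. At internal nodes it follows from $e^{-2\theta_a}\le P(a\mid s)$. Statement 3 is the identity $\eta_0-\kappa_a\eta_0=2\theta_a\mu_0$. Statement 4 holds because the outputs are deterministic.

Suppose the statements hold in round $j$, and write $\mu=\mu_j(s)$. At a leaf, a pass subtracts a deterministic amount that is at most $\hat V_j-g$. At an internal node, it returns charges $\tilde c_a=\hat c_a+X_a-X$ with

$$
\sum_ae^{-\tilde c_a/\mu}=e^{(X-Z)/\mu}\le1.
$$

The left side is convex in $\tilde c$, so the inequality holds for the average of $n$ passes. It forces all coordinates to be nonnegative, so it remains true when $\mu$ is lowered to $\rho\mu$. This proves statement 1 for round $j+1$.

Next, by (6),

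$$
\mathbb E\tilde c_a=(V_j-\mathsf T_aV_j)+\mathsf T_ax_j-x_j=V_{j+1}-\mathsf T_aV_{j+1},
$$

which is statement 3.

Successors have lower temperature than $s$, so $X$ and $X_a$ both lie in $[0,J\mu]$. Hence $\tilde c_a$ and $\hat V_j-X$ are $(1+J)\mu$-sub-Gaussian. Their averages have parameter at most $\mu/\sqrt2$. This is at most $\rho\mu$, because $\rho\ge1-1/(4e)$. Statement 4 follows.

Finally, statements 1 and 3 show that $V_j$ has nonnegative charges and dominates $g$ at the leaves. Thus $V_j\ge V^*$. ∎

**Lemma B.** *For every $j$, the error $U_j=V_j-V^*$ satisfies $0\le U_j\le\eta_j$ at every node.*

*Proof.* The lower bound is in Lemma A. The upper bound holds for $j=0$ because $V_0=\eta_0$ and $V^*\ge0$. Assume it for round $j$, and omit that index. Define

$$
d(s)=\frac{\eta(s)-U(s)}{\mu(s)}\in[0,2\Lambda],\qquad Y(s)=e^{-X(s)/\mu(s)}.
$$

At an internal node put $w_a=e^{-\hat c_a/\mu(s)}$. By Lemma A, $\sum_aw_a\le1$.

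*Step 1: a linear bound on the pass.* Let $s_a$ be the successor drawn for action $a$. Since $\mu(s_a)=\kappa_a\mu(s)$, equation (3) reads

$$
Y(s)=\max\Big\{\frac1\Lambda,\ \sum_aw_aY(s_a)^{\kappa_a}\Big\}.
$$

At a leaf, $Y(s)=\max\{1/\Lambda,\ e^{-U(s)/\mu(s)}\}$. Using the same successors and weights, define

$$
S(s)=e^{-U(s)/\mu(s)}\ \text{ at leaves},\qquad
S(s)=\sum_aw_a\big(1-\kappa_a+\kappa_aS(s_a)\big)\ \text{ elsewhere}.
$$

Concavity gives $y^\kappa\le1-\kappa+\kappa y$ for $y\ge0$. Together with $\sum_aw_a\kappa_a\le1$, induction from the leaves yields

$$
Y(s)\le\frac1\Lambda+S(s). \tag{7}
$$

*Step 2: cheap continuations have little weight.* We claim that

$$
\mathbb ES(s)\le\frac{d(s)+1}{\Lambda}. \tag{8}
$$

At a leaf, $S=e^{d-2\Lambda}$. If $d\ge\Lambda$, then $S\le1\le(d+1)/\Lambda$. Otherwise $S\le e^{-\Lambda}\le1/\Lambda$.

Let $s$ be internal, and assume (8) at its successors. Write $c_a=\mathbb E\hat c_a$, which is the true charge by Lemma A. Equation (1) gives $\mathsf T_aU(s)\ge U(s)-c_a$. Also $(1-\kappa_a)\eta(s)=2\theta_a\mu(s)$. Therefore

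$$
\kappa_a\mathsf T_ad(s)=\frac{\kappa_a\eta(s)-\mathsf T_aU(s)}{\mu(s)}
\le d(s)+\frac{c_a}{\mu(s)}-2\theta_a.
$$

Using $\Lambda(1-\kappa_a)=\theta_a$ and then $1+y\le e^y$, we get

$$
\Lambda\,\mathbb E\big[1-\kappa_a+\kappa_aS(s_a)\big]
\le d(s)+1+\frac{c_a}{\mu(s)}-\theta_a
\le d(s)+e^{c_a/\mu(s)-\theta_a}.
$$

The weights at $s$ are independent of the successors $s_a$ and of their passes. Multiplying by $\mathbb Ew_a$ and summing gives

$$
\Lambda\,\mathbb ES(s)\le d(s)\,\mathbb E\sum_aw_a+\sum_ae^{-\theta_a}\,\mathbb Ee^{(c_a-\hat c_a)/\mu(s)}.
$$

The first term is at most $d(s)$. By statement 4 of Lemma A, each expectation in the second term is at most $e^{1/2}$. That term is thus at most $\sum_aP(a\mid s)\le1$. This proves (8).

*Step 3: the logarithmic gain.* By (7), (8) and Jensen's inequality,

$$
\frac{x(s)}{\mu(s)}=-\mathbb E\ln Y(s)\ge\ln\frac{\Lambda}{d(s)+2}\ge\ln\frac\Lambda2-d(s).
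$$

Equation (6) now gives

$$
U_{j+1}=\eta_j-\mu_jd-x_j\le\eta_j-\mu_j\ln(\Lambda/2)=\rho\,\eta_j=\eta_{j+1}.\qquad∎
$$

**Proof for Theorem 1.**

*Accuracy.* The choice of $m$ gives

$$
\eta_m(s_0)\le\exp\Big(\frac{2D}\Lambda-\frac{m\ln(\Lambda/2)}{2\Lambda}\Big)\le\varepsilon.
$$

By Lemma B, the output $\hat V_m(s_0)-\varepsilon/2$ has bias at most $\varepsilon/2$. By Lemma A, it is sub-Gaussian with parameter $\mu_m(s_0)\le\varepsilon/(2\Lambda)$. It therefore differs from its mean by more than $\varepsilon/2$ with probability at most $2e^{-\Lambda^2/2}$.

*Cost.* Every simulator call starts a pass, so it suffices to count passes. Define

$$
R(h,j)=1+nR(h,j-1)+R(h-1,j),\qquad R(-1,j)=R(h,-1)=0.
$$

We have $b(s)\ge1$ and $\sum_ab(s_a)\le b(s)$. By induction, a round-$j$ pass at a node with $h$ steps remaining generates at most $b(s)R(h,j)$ passes, counting itself. The whole algorithm uses at most $nNR(H,m-1)\le NR(H,m)$ passes.

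Put $\alpha=1+1/J$ and $\beta=n(1+J)$, so that $1/\alpha+n/\beta=1$. Since

$$
R(h,j)+1\le n\big(R(h,j-1)+1\big)+\big(R(h-1,j)+1\big),
$$

induction gives $R(h,j)+1\le\alpha^{h+1}\beta^{j+1}$.

It remains to simplify. Let $G=D+\Lambda\ln(1/\varepsilon)$. From $\Lambda\ge16$ and $\varepsilon\le1/2$ we have

$$
\ln(\Lambda/2)\ge\tfrac34J,\qquad G/J\ge4,\qquad \ln J\ge1,\qquad \beta\le3(1+J)^3\le J^5.
$$

Hence

$$
m+1\le2+\frac{16G}{3J}\le\frac{6G}J. \tag{9}
$$

Also $H+1\le2G$. It follows that

$$
\ln R(H,m)\le\frac{H+1}{J}+5(m+1)\ln J\le32\,G\,\frac{\ln J}{J},
$$

which is (4). ∎

**Proof for Theorem 2.**

*Upper bound.* With the parameters (5), we have $\Lambda\ge L\ge16$ and $\Lambda\ge1+2\ln A$. Moreover,

$$
G=3H\ln A+H/2\le3.73\,H\ln A. \tag{10}
$$

Since $\delta(\Lambda)\le\delta(L)$, Theorem 1 gives the stated bound.

*Lower bound.* This is the standard bandit change-of-measure argument. Let the first $H-1$ transitions record the actions, and let the last produce a Bernoulli payoff. In the null environment all $A^H$ action sequences have mean $1/2$. If a planner makes at most $C$ calls, it samples the payoff of some sequence at most $C/A^H$ times in expectation under the null.

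Raise that sequence's mean to $1/2+3\varepsilon$. By the chain rule, the relative entropy between the two transcripts is at most

$$
\frac{C}{A^H}\cdot\frac12\ln\frac1{1-36\varepsilon^2}\le\frac{24\,\varepsilon^2C}{A^H}.
$$

The optimal values differ by $3\varepsilon$, so a successful planner forces total variation distance at least $1/3$. Pinsker's inequality makes the relative entropy at least $2/9$. Thus $C\ge A^H/(108\varepsilon^2)$. The two bounds give the stated equivalence.

*Acting.* At a visited node $s$, the action value $\mathsf T_aV^*(s)$ is the root value of a horizon-$H$ problem: force the first action and pad with idle steps. Estimate it to accuracy $\varepsilon/(4H)$. A median of $O(\ln(AH/\varepsilon))$ runs makes the failure probability at most $\varepsilon/(2AH)$.

The action with the largest estimate then has expected gap $V^*(s)-\mathsf T_aV^*(s)$ at most $\varepsilon/H$. The loss of the policy is the sum of these expected gaps, so it is at most $\varepsilon$. Since $\ln(4H/\varepsilon_H)=o(H)$, the total cost is $A^{H(1+o(1))}$. ∎

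**Proof for Theorem 3.**

Truncating at $H=\lceil L_\gamma\ln(2/\varepsilon)\rceil$ changes the value by at most $\varepsilon/2$. Apply Theorem 2 with accuracy $\varepsilon/2$. Its parameter $L$ is at least $L_\gamma$, so the cost is at most $A^{H(1+120\delta(L_\gamma))}$. Letting $\varepsilon\to0$ gives the upper bound.

For the lower bound we follow [5]. Let $h$ be the largest integer with $\gamma^h>2\varepsilon$. Compare a deterministic $A$-ary tree with no rewards to one in which every transition below a uniformly chosen node of depth $h$ pays $1$. Their values are $0$ and $\gamma^h$. A planner with $C$ calls sees a difference with probability at most $C/A^h$. Hence $C\ge A^h/3$, which gives the stated exponent. ∎

**Proof for Theorem 4.**

*Upper bound.* A view of any rank determines a view of each lower rank, by deleting parts of it. From the further successors in a rank-$j$ view of $s$, one can therefore assemble $n$ independent rank-$(j-1)$ views of $s$. These leave the distinguished rank-$j$ successors unused. By induction, `evaluate(s, j)` and `backward_pass(s, j)` are functions of a rank-$j$ view. With the uniform prior, they use only depths and payoffs. Equations (9) and (10) give $m\le23H\ln A/\ln L$.

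*Construction for the lower bound.* Put

$$
\ell=\Big\lceil\frac{2\ln L}{\ln A}\Big\rceil,\qquad M=A^\ell\ge L^2,\qquad p=\frac{\ln M}M,\qquad k=\Big\lfloor\frac{H-1}\ell\Big\rfloor.
$$

We define two distributions on states, $\mathsf{Skill}_i$ and $\mathsf{Luck}_i$. For $i=0$ they are terminal, with payoffs $1$ and $0$ respectively.

For $i\ge1$, a fresh $\mathsf{Skill}_i$ state contains $M$ independent Bernoulli($p$) bits, one for each action sequence of length $\ell$. The agent plays $\ell$ actions. The last of these transitions leads to a fresh $\mathsf{Skill}_{i-1}$ state if the bit of the played sequence is $1$, and to a fresh $\mathsf{Luck}_{i-1}$ state otherwise. A $\mathsf{Luck}_i$ state behaves in the same way, except that the bit is drawn anew each time that last transition is executed.

The two environments begin with $H-k\ell\ge1$ steps in which actions have no effect. The last of these leads to a fresh $\mathsf{Skill}_k$ state in one environment and a fresh $\mathsf{Luck}_k$ state in the other.

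*The values differ.* Let $\Delta_i$ be the difference between the mean optimal values of $\mathsf{Skill}_i$ and $\mathsf{Luck}_i$, so $\Delta_0=1$. An optimal policy reaches the better type with probability $1-(1-p)^M$ from $\mathsf{Skill}_i$, and with probability $p$ from $\mathsf{Luck}_i$. Thus

$$
\Delta_i=\big(1-(1-p)^M-p\big)\Delta_{i-1}\ge\Big(1-\frac{1+\ln M}{M}\Big)\Delta_{i-1}.
$$

For $M\ge L^2$ and $L\ge40$, we have $(1+\ln M)/M<1/(4L)$. The root values therefore differ by

$$
\Delta_k>e^{-H/(2L)}=\sqrt\varepsilon\ge2\varepsilon.
$$

*The views agree.* We claim that fresh $\mathsf{Skill}_i$ and $\mathsf{Luck}_i$ states have identically distributed views of rank $i-1$, and hence of every lower rank. For $i=0$ the views are empty.

For $i\ge1$, consider the states reached after $\ell$ steps in a rank-$(i-1)$ view. Given their types, their views are independent. For each action sequence, exactly one of these states is seen at rank $i-1$. All others are seen at rank at most $i-2$, where by induction the law of the view does not depend on the type. So each bit affects only one view. In both cases the $M$ distinguished views are independent mixtures of the two types, with weights $p$ and $1-p$. This proves the claim.

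It follows that the roots of the two environments have identically distributed views of rank $k-1$. Their values differ by more than $2\varepsilon$, so no estimator of that rank is $\varepsilon$-accurate with probability $2/3$ in both. ∎
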